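\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\def\ds{\displaystyle}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[One spectrum determines a star-shaped network]{One spectrum determines a star-shaped network with Kelvin-Voigt damping and power-law coefficients at the interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a star-shaped network made of one elastic string and $N$ strings with Kelvin-Voigt damping. Each damping coefficient is positive and of class $\mathcal{C}^{2}$ away from the transmission point, and equals $\kappa_{j}x^{\alpha_{j}}$, with $0<\alpha_{j}<1$, on some neighborhood of that point. We prove that, within this class, the eigenvalues of the generator determine $N$, all the lengths and all $N$ damping coefficients, up to the numbering of the edges. If the length of the elastic string is known, the same information is contained in one experiment, observed at the clamped end of that string during any time greater than twice its length. No genericity is required. The main step is that the Weyl functions of distinct damped strings of this class are linearly independent. This is a consequence of the degeneracy of the damping, which gives each Weyl function infinitely many sheets.
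\end{abstract}

\subjclass[2020]{35R30, 34A55, 34B45, 74D05}
\keywords{Network of strings, Kelvin-Voigt damping, degenerate coefficient, inverse spectral problem, Weyl function}

\maketitle

\tableofcontents

\section{Introduction}
An elastic string of length $\ell_{0}$ and $N\geq1$ viscoelastic strings of lengths $\ell_{1},\ldots,\ell_{N}$ are tied together at $x=0$ and clamped at their other ends. For $t>0$ their displacements satisfy
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\ddot{u}_{0}-u_{0}''=0&\text{in }(0,\ell_{0}),
\\
\ddot{u}_{j}-\left[u_{j}'+d_{j}\dot{u}_{j}'\right]'=0&\text{in }(0,\ell_{j}),\ j=1,\ldots,N,
\\
u_{j}(\ell_{j},t)=0&j=0,\ldots,N,
\\
u_{0}(0,t)=\dots=u_{N}(0,t),&
\\
\ds u_{0}'(0,t)+\sum_{j=1}^{N}\left[u_{j}'+d_{j}\dot{u}_{j}'\right](0,t)=0,&
\\
u_{j}(\cdot,0)=u_{j}^{0},\;\dot{u}_{j}(\cdot,0)=u_{j}^{1}&j=0,\ldots,N.
\end{array}
\right.
\end{equation}
Dots denote derivatives in $t$, primes denote derivatives in $x$, and $d_{j}(x)\geq0$ is the Kelvin-Voigt coefficient of the $j$-th edge. The energy and its rate of change are
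$$
E(t)=\frac{1}{2}\sum_{j=0}^{N}\int_{0}^{\ell_{j}}\left(|\dot{u}_{j}|^{2}+|u_{j}'|^{2}\right)\ud x,\qquad \dot E(t)=-\sum_{j=1}^{N}\int_{0}^{\ell_{j}}d_{j}|\dot{u}_{j}'|^{2}\,\ud x.
$$
Hassine \cite{H} studied \eqref{sys} when $d_{j}$ behaves like $x^{\alpha_{j}}$ near $0$, with $\alpha_{j}\in(0,1)$. He obtained polynomial stability of order $\frac{2-\alpha}{1-\alpha}$, where $\alpha=\min_{j}\alpha_{j}$. Thus the order of decay retains one number out of $N$ functions. We ask whether the other edges are really hidden behind the one with the smallest exponent, or whether they can be told apart by listening to the elastic string. Three groups of earlier works bear on this question.

On the direct problem: For $N=1$, polynomial stability with a coefficient $x^{\alpha}$ was proved by Liu and Zhang \cite{LZ}, and the order $\frac{2-\alpha}{1-\alpha}$ was also established by Han, Liu and Zhang \cite{HLZ}. Trees were considered by Ammari, Liu and Shel \cite{ALS}. For the spectrum of a single Kelvin-Voigt string we refer to Renardy \cite{R} and to Guo, Wang and Zhang \cite{GWZ}.

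On inverse problems for undamped networks: In the general uniqueness theorems the amount of data grows with the number of edges. On a tree one measures at all exterior vertices but one \cite{AK,BY,Y}. On a star one can use instead the spectrum of the whole graph together with the Dirichlet spectrum of every edge \cite{P,RS}. Eckhardt \cite{E} showed, for Krein strings, that even these data can fail to give uniqueness when the spectra overlap. The setting closest to ours is that of Visco Comandini, Mirrahimi and Sorine \cite{VMS}, who probe a star through a single lead. One reflection coefficient gives the number of edges and their lengths, while their uniqueness result for the potentials uses a second experiment, with other conditions at the far ends. The underlying difficulty is that one edge sees only the \emph{sum} of the Weyl functions of the others, and the poles of this sum can be shared out among the edges in many ways.

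On inverse problems for Kelvin-Voigt media: The recovery of the viscosity in a domain has recently been studied in \cite{QFX,QFYZ}. We know of no such result for a network with inaccessible edges.

We show that the degeneracy at the transmission point removes the difficulty just described: the sum of the Weyl functions can be decomposed in only one way. A pair $(\ell,d)$ with $\ell>0$ is called a \emph{branch} if it has the two properties below.
\begin{itemize}
\item The coefficient is regular away from the transmission point:
\begin{equation}\label{A1}
d\in\mathcal{C}^{2}((0,\ell])\qquad\text{and}\qquad d>0\ \text{ on }(0,\ell].\tag{A1}
\end{equation}
\item There are $\alpha\in(0,1)$, $\kappa>0$ and $\delta\in(0,\ell)$ such that
\begin{equation}\label{A2}
d(x)=\kappa x^{\alpha}\qquad\text{for }0<x\leq\delta.\tag{A2}
\end{equation}
\end{itemize}
A network is \emph{admissible} if $(\ell_{j},d_{j})$ is a branch for $j=1,\ldots,N$.
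\begin{rem}
The model coefficients $d_{j}(x)=x^{\alpha_{j}}$ of \cite{H,HLZ} give admissible networks. The numbers $\alpha_{j}$, $\kappa_{j}$ and $\delta_{j}$ are not supposed to be known, and $\delta_{j}$ may be arbitrarily small. Beyond $\delta_{j}$ the coefficient need be neither monotone nor analytic. Several branches may have the same exponent or the same length, or be identical.
\end{rem}

As in \cite{H}, let $V$ be the space of all $u\in\prod_{j=0}^{N}H^{1}(0,\ell_{j})$ with $u_{j}(\ell_{j})=0$ for every $j$ and $u_{0}(0)=\dots=u_{N}(0)$, and let $\mathcal{H}=V\times\prod_{j=0}^{N}L^{2}(0,\ell_{j})$ carry the energy norm. With $d_{0}=0$, set
$$
\mathcal{A}(u,v)=\Big(v,\big([u_{j}'+d_{j}v_{j}']'\big)_{j=0,\ldots,N}\Big),
$$
$$
\mathcal{D}(\mathcal{A})=\Big\{(u,v)\in V\times V:\ u_{j}'+d_{j}v_{j}'\in H^{1}(0,\ell_{j})\ \forall j,\ \ \sum_{j=0}^{N}[u_{j}'+d_{j}v_{j}'](0)=0\Big\}.
$$
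This operator generates the contraction semigroup that solves \eqref{sys}, see \cite[Proposition 2.1]{H}. Objects attached to a second network carry a tilde. We say that two networks \emph{coincide} if $\ell_{0}=\tilde\ell_{0}$, $N=\tilde N$ and, after renumbering, $(\ell_{j},d_{j})=(\tilde\ell_{j},\tilde d_{j})$ for $j=1,\ldots,N$. We only use the eigenvalues in
$$
\Pi=\{s\in\C:\ \re s>-1,\ \im s>1\},
$$
and we do not need their multiplicities.

\begin{thm}\label{T1}
Two admissible networks coincide as soon as one of the following conditions holds.
\begin{itemize}
\item[(a)] With finitely many exceptions, $\mathcal{A}$ and $\tilde{\mathcal{A}}$ have the same eigenvalues in $\Pi$.
\item[(b)] One has $\ell_{0}=\tilde\ell_{0}$, and the common eigenvalues $s\in\Pi$ of $\mathcal{A}$ and $\tilde{\mathcal{A}}$ satisfy $\sum|s|^{-\theta}=\infty$ for some $\theta>\frac12$.
\end{itemize}
\end{thm}

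It is also enough to strike the elastic string once and to record the first echo.

\begin{thm}\label{T2}
Consider two admissible networks with $\ell_{0}=\tilde\ell_{0}$. Let $g\in H^{1}_{0}(0,\ell_{0})$ be non-negative and not identically zero, and let $u$, $\tilde u$ be the solutions with initial displacement $0$ and initial velocity $(g,0,\ldots,0)$. If for some $t_{0}>2\ell_{0}$
$$
u_{0}'(\ell_{0},t)=\tilde u_{0}'(\ell_{0},t)\qquad\forall\,t\in(0,t_{0}),
$$
then the networks coincide.
\end{thm}

Both theorems come from a statement about branches. If $e^{st}u(x)$ solves the equation of a branch and $u(\ell)=0$, then the stress $T=(1+sd)u'$ satisfies $T'=s^{2}u$. Accordingly, for $s\in\Omega=\C\setminus(-\infty,0]$ let $T(x,s)$ be the solution of
\begin{equation}\label{eqT}
T''=\frac{s^{2}}{1+s\,d(x)}\,T\quad\text{in }(0,\ell),\qquad T(\ell)=1,\quad T'(\ell)=0.
\end{equation}
The \emph{Weyl function} of the branch is the meromorphic function
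$$
m(s)=-\frac{T(0,s)}{T'(0,s)},\qquad s\in\Omega.
$$

\begin{thm}\label{T3}
The Weyl functions of finitely many pairwise distinct branches are linearly independent over $\C$.
\end{thm}

\begin{rem}
The mechanism is the following. Since $d(0)=0$, the factor $1+sd(x)$ vanishes near the transmission point for every large negative $s$. This is a logarithmic singularity of \eqref{eqT}, like the critical layer of Rayleigh's equation \cite{DR}, and as in that theory we go round it in the complex $x$-plane. The function $m$ then extends to infinitely many sheets, and its poles move slightly from one sheet to another. In a linear relation the poles have to cancel on all sheets, and this forces a Wronskian to have too many zeros. The last step is in the spirit of Nevanlinna's five-value theorem \cite{Hay}.

The other two steps adapt classical ideas. Uniqueness for one branch is modeled on the local Borg-Marchenko theorem \cite{GS}, and the use of a known piece of string to pass from one spectrum to a Weyl function goes back to Hochstadt and Lieberman \cite{HL}.
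\end{rem}

\begin{rem}
Assumption \eqref{A2} is stronger than the asymptotic conditions of \cite{H}. It is what allows the continuation in $x$, and we do not know whether the theorems hold when one only has $d_{j}(x)\sim\kappa_{j}x^{\alpha_{j}}$. The logarithmic examples of \cite{H} are not covered either. Our results concern uniqueness, and no stability estimate is claimed.
\end{rem}

Section \ref{S2} constructs the continuation of the Weyl function and gives its asymptotics. Section \ref{S3} shows that a branch is determined by its Weyl function. The poles are located in Section \ref{S4}, and Theorem \ref{T3} is proved in Section \ref{S5}. Theorems \ref{T1} and \ref{T2} are deduced in Section \ref{S6}.

\section{Continuation of the Weyl function}\label{S2}
In this section we fix a branch $(\ell,d)$ and set
\begin{equation}\label{const}
\nu=\frac{1}{2-\alpha},\qquad\beta=\frac{\nu}{2}-\frac14,\qquad L=\int_{0}^{\ell}\frac{\ud x}{\sqrt{d(x)}},\qquad\mu=\frac{\kappa^{\nu}\,\Gamma(1+\nu)}{\nu^{2\nu}\,\Gamma(1-\nu)}.
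\end{equation}
Note that $\max\{\frac12,\alpha\}<\nu<1$ and $0<\beta<\frac14$. We write $W(f,g)=fg'-f'g$, the derivative being taken in the variable on which $f$ and $g$ depend. The Riemann surface of the logarithm is denoted by $\Lambda$. When a point of $\Lambda$ is used as a complex number, its projection is meant.

For $s\in\Lambda$ put
$$
\zeta=(\kappa s)^{-\frac1\alpha}\in\Lambda,\qquad\eta=s\zeta .
$$
Since $\alpha<1$, we have $\eta\to0$ as $|s|\to\infty$. On $(0,\delta]$ the substitution $x=\zeta z$ turns \eqref{eqT} into
\begin{equation}\label{model}
f''(z)=\frac{\eta^{2}}{1+z^{\alpha}}\,f(z).
\end{equation}
We consider this equation for $z\in\Lambda$, where its singular points are
$$
z_{p}=e^{i\pi(2p+1)/\alpha},\qquad p\in\Z .
$$
The coefficient is bounded for $|z|\leq\frac12$. Hence, for a solution in $\{|z|<1\}$, the pair $(f,f')$ has a limit $(f(0),f'(0))$ as $z\to0$ with bounded argument, and this limit determines the solution. Paths of continuation may therefore begin or end at $0$, and may be rotated near that point.

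The domain $\mathcal{O}=\Lambda\setminus\{|z|=1,\ |\arg z|\geq\pi/\alpha\}$ is simply connected and contains no singular point. Let $F(z,\eta)$ be the matrix that takes $(f(0),f'(0))$ to $(f(z),f'(z))$ for solutions in $\mathcal{O}$. It is holomorphic on $\mathcal{O}\times\C$ and has determinant $1$.

Let $R=2/\min_{[\delta,\ell]}d$. For $|s|>R$ equation \eqref{eqT} is regular on $[\delta,\ell]$, so $T(\delta,s)$ and $T'(\delta,s)$ are holomorphic and single-valued in $\{s\in\C:|s|>R\}$. Moreover $|\delta/\zeta|>1$. We can thus define holomorphic functions $a$ and $b$ on $\{s\in\Lambda:|s|>R\}$ by
\begin{equation}\label{ab}
\begin{pmatrix}a(s)\\ \zeta\, b(s)\end{pmatrix}=F(\delta/\zeta,\eta)^{-1}\begin{pmatrix}T(\delta,s)\\ \zeta\, T'(\delta,s)\end{pmatrix}.
\end{equation}
In terms of $x$, one continues $T$ from $x=\delta$, inside $\{x\in\Lambda:|x|>|\zeta|\}$, to the ray through $\zeta$, and then along this ray to $0$. The Cauchy data on arrival are $(a,b)$.

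If $|\arg s|<\pi$, the segment $(0,\delta]/\zeta$ lies in $\mathcal{O}$, so that $a=T(0,s)$ and $b=T'(0,s)$. Hence $m=-a/b$ continues the Weyl function. The functions $a$ and $b$ have no common zero, so the poles of $m$ are the zeros of $b$. Both functions are real for $\arg s=0$, so they commute with the conjugation of $\Lambda$. Finally, if two branches have the same $\alpha$ and $\kappa$, and $\delta$ is valid for both, then \eqref{ab} gives
\begin{equation}\label{single}
a\tilde b-b\tilde a=W(T,\tilde T)(\delta,s),
\end{equation}
and the right-hand side is a single-valued function of $s$.

We label the sheets by odd integers $q$, writing
$$
s=e^{i\pi q}k^{2},\qquad|\arg k|\leq\frac\pi2,
$$
and we denote by $a_{q}(k)$, $b_{q}(k)$, $m_{q}(k)$ the corresponding values of $a$, $b$, $m$.

We shall also use the Liouville transformation
$$
y=\int_{0}^{x}d^{-\frac12}\in(0,L],\qquad\rho(y)=d(x)^{-\frac14},\qquad w(y)=\rho(y)T(x).
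$$
It gives $T'=\rho w_{y}-\rho_{y}w$, preserves Wronskians, and turns \eqref{eqT} into
\begin{equation}\label{liou}
w_{yy}=(s+Q)w,\qquad Q=\frac{\rho_{yy}}{\rho}-\frac{s}{1+sd},\qquad w(L)=\rho(L),\quad w_{y}(L)=\rho_{y}(L).
\end{equation}

\begin{lem}\label{Lasym}
There is a constant $A>0$ such that, for every fixed odd $q$,
\begin{align*}
a_{q}(k)&=-A\mu\,k^{\frac12-\nu}\left[\sin(Lk+\pi\beta-\pi\nu)+o\big(e^{L|\im k|}\big)\right],\\
b_{q}(k)&=A\,k^{\frac12+\nu}\left[\sin(Lk+\pi\beta)+o\big(e^{L|\im k|}\big)\right]
\end{align*}
as $|k|\to\infty$, uniformly for $|\arg k|\leq\frac\pi2$.
\end{lem}
\begin{proof}
For $x\leq\delta$ we have $y=2\nu\kappa^{-1/2}x^{1/(2\nu)}$, the function $\rho$ is a positive multiple of $y^{\frac12-\nu}$, and $\rho_{yy}/\rho=(\nu^{2}-\frac14)y^{-2}$. Let $x_{1}=1/|s|$ and $y_{1}=y(x_{1})$. Then $|s|d(x_{1})\to\infty$, and $t_{1}=|k|y_{1}$ is a constant multiple of $|k|^{\alpha-1}$. For large $|k|$ we have $|1+sd|\geq\frac12|s|d$ on $[x_{1},\ell]$. Hence $Q_{0}=Q-(\nu^{2}-\frac14)y^{-2}$ satisfies $|Q_{0}|\leq Cy^{2-4\nu}$ on $[y_{1},L]$. With $h(t)=1+t^{\frac12-\nu}$, splitting the integral at $t=1$ gives
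\begin{align}\label{small}
\frac{1}{|k|}\int_{y_{1}}^{L}|Q_{0}|\,h(|k|y)^{2}\,\ud y&\leq C|k|^{4\nu-4}\int_{t_{1}}^{|k|L}t^{2-4\nu}(1+t^{1-2\nu})\,\ud t\nonumber\\
&\leq C|k|^{4\nu-4}\left(t_{1}^{2-4\nu}+|k|^{2-2\nu}\right)\leq C\left(|k|^{2\alpha-2}+|k|^{2\nu-2}\right)=o(1).
\end{align}

The equation obtained from \eqref{liou} by deleting $Q_{0}$ has the solutions
$$
w_{\pm}(y)=\sqrt{\pi ky/2}\;J_{\pm\nu}(ky).
$$
We use the standard expansions of Bessel functions \cite{O}. For $|\arg z|\leq\frac\pi2$ the Hankel functions satisfy $|\sqrt z\,H_{\nu}^{(1,2)}(z)|\leq Ch(|z|)|e^{\pm iz}|$. So $|w_{\pm}|\leq Ch(|k|y)e^{y|\im k|}$, and the Cauchy kernel of that equation is bounded by
$$
C|k|^{-1}h(|k|y)\,h(|k|y')\,e^{(y'-y)|\im k|},\qquad y\leq y'.
$$
Variation of constants from $y=L$, Gronwall's lemma and \eqref{small} give
$$
|w(y)|\leq Ch(|k|y)\,e^{(L-y)|\im k|}\qquad\text{on }[y_{1},L].
$$
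The derivative of $W(w_{\pm},w)$ is $Q_{0}w_{\pm}w$. Using \eqref{small} again, and the expansion of $J_{\pm\nu}$ at infinity to evaluate the Wronskian at $y=L$, we find
\begin{equation}\label{wr}
W(w_{\pm},w)(y_{1})=\rho(L)\,k\left[\sin\left(Lk-\frac\pi4\mp\frac{\pi\nu}{2}\right)+o\big(e^{L|\im k|}\big)\right].
\end{equation}

For $x\leq\delta$, the power series of $J_{\pm\nu}$ show that $T_{\pm}=w_{\pm}/\rho$ have the form
$$
T_{-}=c_{-}k^{\frac12-\nu}\,G_{-}(k^{2}x^{2-\alpha}),\qquad T_{+}=c_{+}k^{\frac12+\nu}\,x\,G_{+}(k^{2}x^{2-\alpha}),
$$
where $G_{\pm}$ are entire, $G_{\pm}(0)=1$, $c_{\pm}>0$ and $c_{-}/c_{+}=\mu$. Write $[T]=(T,k^{-2\nu}T')$. Since $|k|^{2\nu}x_{1}\to0$, at $x=x_{1}$ we have
$$
[T_{-}]=c_{-}k^{\frac12-\nu}\big((1,0)+o(1)\big),\qquad[T_{+}]=c_{+}k^{\frac12-\nu}\big((0,1)+o(1)\big).
$$
The left-hand side of \eqref{wr} is $k^{2\nu}\det([T_{\pm}],[T])$. Solving for $[T]$, with $A=\rho(L)/c_{-}$, we get
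\begin{equation}\label{atx1}
[T](x_{1})=Ak^{\frac12-\nu}\Big[\big(-\mu\sin(Lk+\pi\beta-\pi\nu),\ \sin(Lk+\pi\beta)\big)+o\big(e^{L|\im k|}\big)\Big].
\end{equation}

It remains to go from $x_{1}$ to $0$. We follow the circle $|x|=x_{1}$ up to the ray through $\zeta$, and then this ray, on which $\kappa sx^{\alpha}>0$. As $q$ is fixed, the path has length $O(x_{1})$, and $|1+\kappa sx^{\alpha}|\geq\frac12\kappa|s||x|^{\alpha}$ on it. The vector $[T]$ solves a first order system whose only non-zero entries are $k^{2\nu}$ and $k^{-2\nu}s^{2}/(1+\kappa sx^{\alpha})$. The integrals of their moduli along the path are $O(|s|^{\nu-1})$ and $O(|s|^{\alpha-\nu})$. So the transfer matrix is $I+o(1)$, and the lemma follows from \eqref{atx1}.
\end{proof}

Taking $q=1$ and $-\frac\pi2\leq\arg k\leq-\frac\varepsilon2$, and then conjugating, we obtain the behavior in $\Omega$.
\begin{cor}\label{Csector}
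Let $\varepsilon>0$. For large $s$ in the sector $|\arg s|\leq\pi-\varepsilon$ one has $b(s)\neq0$, and $m(s)=\mu s^{-\nu}(1+o(1))$ uniformly as $|s|\to\infty$.
\end{cor}

\section{Uniqueness for one branch}\label{S3}
Before separating the branches we check that each of them can be read from its own Weyl function.

\begin{prop}\label{Pone}
Two branches with the same Weyl function are equal.
\end{prop}
\begin{proof}
By Corollary \ref{Csector} and \eqref{const} the branches have the same $\alpha$ and $\kappa$. Choose a common $\delta$, let $y_{0}=y(\delta)$, and suppose that $L\leq\tilde L$. Then $\rho=\tilde\rho$ on $(0,y_{0}]$, and $W(w,\tilde w)(y_{0})=0$ by \eqref{single}. On $[y_{0},L]$ define
$$
P=\Big(\frac{\tilde\rho_{yy}}{\tilde\rho}-\tilde\rho^{4}\Big)-\Big(\frac{\rho_{yy}}{\rho}-\rho^{4}\Big).
$$
We have $|(\tilde\rho-\rho)_{yy}|\leq C(|P|+|\tilde\rho-\rho|)$, so by Gronwall's lemma
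\begin{equation}\label{gron}
|\tilde\rho(y)-\rho(y)|\leq C\int_{y_{0}}^{y}|P|.
\end{equation}
Since $\frac{s}{1+sd}=\rho^{4}-\frac{\rho^{8}}{s+\rho^{4}}$, it follows that for large $|s|$
\begin{equation}\label{QP}
|\tilde Q-Q-P|(y)\leq\frac{C}{|s|}\int_{y_{0}}^{y}|P|.
\end{equation}

Let $s=\lambda^{2}$ with $\tau=\re\lambda\geq\tau_{0}$, where $\tau_{0}$ is large. The potential $Q$ is bounded on $[y_{0},L]$ uniformly in $\lambda$. The Volterra equation for \eqref{liou} therefore gives
$$
w=\rho(L)\cosh\lambda(L-y)+O\big(|\lambda|^{-1}e^{\tau(L-y)}\big),\qquad w_{y}=O\big(|\lambda|e^{\tau(L-y)}\big),
$$
and likewise for $\tilde w$ on $[y_{0},\tilde L]$. Consequently, on $[y_{0},L]$,
$$
K:=\frac{4e^{-\lambda(L+\tilde L)}}{\rho(L)\tilde\rho(\tilde L)}\,w\tilde w=e^{-2\lambda y}+K_{1}+K_{2},
$$
where $K_{1}=O(|\lambda|^{-1}e^{-2\tau y})$ and
$$
K_{2}=e^{-2\lambda L}+e^{-2\lambda\tilde L}+e^{-2\lambda(L+\tilde L-y)}=O(e^{-2\tau L}).
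$$
From now on all integrals are over $(y_{0},L)$. Green's formula reads
\begin{equation}\label{green}
\int(\tilde Q-Q)\,w\tilde w\,\ud y=W(w,\tilde w)(L),
\end{equation}
whence $\int(\tilde Q-Q)K\,\ud y=O(|\lambda|e^{-2\tau L})$. We write $\int Pe^{-2\lambda y}\,\ud y=R_{1}(\lambda)+R_{2}(\lambda)$ with the holomorphic functions
$$
R_{1}=-\int\big[(\tilde Q-Q-P)K+PK_{1}\big]\,\ud y,\qquad R_{2}=\int\big[(\tilde Q-Q)K-PK_{2}\big]\,\ud y.
$$
Put $\mathcal{I}(\tau)=\|Pe^{-2\tau y}\|_{L^{2}(y_{0},L)}$. By \eqref{QP} and the bounds above,
\begin{equation}\label{R12}
|R_{1}(\lambda)|\leq C|\lambda|^{-1}\mathcal{I}(\tau),\qquad|R_{2}(\lambda)|\leq C|\lambda|e^{-2\tau L}.
\end{equation}

Both $R_{1}$ and $R_{1}+R_{2}$ are square integrable on the line $\re\lambda=\tau_{0}$, hence so is $R_{2}$. For $\varepsilon>0$ the function $e^{2\lambda L}R_{2}(\lambda)(1+\varepsilon\lambda)^{-2}$ is $O(|\lambda|^{-1})$, so it belongs to the Hardy space $H^{2}$ of the half-plane $\re\lambda>\tau_{0}$. Its $L^{2}$ norm on a vertical line is thus at most its norm on the boundary, which is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ we get $\|R_{2}(\tau+i\,\cdot)\|_{L^{2}}\leq Ce^{-2\tau L}$. Plancherel's theorem and \eqref{R12} now yield
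$$
\mathcal{I}(\tau)\leq C\tau^{-\frac12}\,\mathcal{I}(\tau)+Ce^{-2\tau L}.
$$
So $\|Pe^{2\tau(L-y)}\|_{L^{2}(y_{0},L)}$ stays bounded as $\tau\to\infty$, and $P=0$.

By \eqref{gron}, $\rho=\tilde\rho$ on $(0,L]$. Since $x=\int_{0}^{y}\rho^{-2}$, this means that $\ell\leq\tilde\ell$ and $d=\tilde d$ on $(0,\ell]$. Then \eqref{green} gives $\tilde T'(\ell,s)=0$ for large $s>0$. But for $s>0$ equation \eqref{eqT} shows that $\tilde T'<0$ on $[0,\tilde\ell)$. Hence $\ell=\tilde\ell$.
\end{proof}

\section{Poles of the Weyl function}\label{S4}
In this section we compare the sheets of the Weyl function of a fixed branch. For an integer $r\geq1$, let $\mathcal{C}_{r}$ be the path that goes from $0$ to $2$ along the positive axis, follows $|z|=2$ in $\Lambda$ up to the argument $2\pi r/\alpha$, and returns radially to $0$. It surrounds $z_{0},\ldots,z_{r-1}$. Let $M_{r}(\eta)$ be the transfer matrix of \eqref{model} along $\mathcal{C}_{r}$, acting on $(f,f')$, and let $D_{r}(\eta)$ be its lower left entry. These are entire functions of $\eta^{2}$. We also put
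$$
S_{r}(\alpha)=\sum_{p=0}^{r-1}e^{i\pi(2p+1-r)/\alpha}.
$$
This number equals $\sin(\pi r/\alpha)/\sin(\pi/\alpha)$ if $1/\alpha\notin\Z$, and $\pm r$ if $1/\alpha\in\Z$.

\begin{lem}\label{Lconn}
Let $s\in\Lambda$ with $|s|>R$, let $s'=se^{-2\pi ir}$, and let $\zeta$, $\eta$ be attached to $s$. Then
\begin{equation}\label{conn}
\begin{pmatrix}a(s')\\ \zeta\,b(s')\end{pmatrix}=M_{r}(\eta)\begin{pmatrix}a(s)\\ \zeta\,b(s)\end{pmatrix}.
\end{equation}
Moreover, as $\eta\to0$,
\begin{equation}\label{Dr}
M_{r}(\eta)=I+O(\eta^{2}),\qquad D_{r}(\eta)=-\frac{2\pi i}{\alpha}\,e^{i\pi r/\alpha}S_{r}(\alpha)\,\eta^{2}+O(\eta^{4}).
\end{equation}
\end{lem}
\begin{proof}
The points $s$ and $s'$ give the same equation in $x$ and the same data at $x=\delta$, hence the same solution in $\{x\in\Lambda:|x|>|\zeta|\}$. For $s$ it is continued to $0$ along the ray through $\zeta$, and for $s'$ along the ray through $\zeta e^{2\pi ir/\alpha}$. In the variable $z=x/\zeta$ this is \eqref{conn}.

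For $\eta=0$ the solutions of \eqref{model} are affine, so $M_{r}(0)=I$. The solution with initial data $(1,0)$ is $1+O(\eta^{2})$ on $\mathcal{C}_{r}$. Therefore $D_{r}=\eta^{2}\int_{\mathcal{C}_{r}}(1+z^{\alpha})^{-1}\,\ud z+O(\eta^{4})$, and the residue of the integrand at $z_{p}$ is $-z_{p}/\alpha$.
\end{proof}

For rational $\alpha$ the coefficient $S_{r}(\alpha)$ may vanish. The next lemma shows that the sheets nevertheless never repeat.

\begin{lem}\label{Lnonzero}
For every $\alpha\in(0,1)$ and every $r\geq1$, the function $D_{r}$ is not identically zero.
\end{lem}
\begin{proof}
By \eqref{Dr} we may suppose that $1/\alpha\notin\Z$, so that $z_{p}$ and $z_{p+1}$ have different projections on $\C$. We show that $D_{r}$ is large for suitable large $\eta$.

The coefficient of \eqref{model} has a simple pole at $z_{p}$, with residue $\varrho_{p}=-\eta^{2}z_{p}/\alpha$. By the method of Frobenius there is a solution $f_{p}$, holomorphic at $z_{p}$, with $f_{p}(z_{p})=0$ and $f_{p}'(z_{p})=1$. Every solution $f$ is the sum of $\varrho_{p}W(f,f_{p})f_{p}\log(z-z_{p})$ and a function holomorphic at $z_{p}$. A positive turn around $z_{p}$ thus adds $2\pi i\varrho_{p}W(f,f_{p})f_{p}$ to $f$. We continue $f_{p}$ radially to $0$, and we deform $\mathcal{C}_{r}$ into $r$ successive loops, each of which runs radially from $0$ to one of the $z_{p}$, turns around it and comes back. Provided that all $f_{p}(0)\neq0$, we get
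$$
M_{r}=(I+E_{r-1}B_{r-1})\cdots(I+E_{0}B_{0}),
$$
where
$$
E_{p}=2\pi i\varrho_{p}f_{p}(0)^{2},\qquad g_{p}=\frac{f_{p}'(0)}{f_{p}(0)},\qquad B_{p}=\begin{pmatrix}1\\ g_{p}\end{pmatrix}\begin{pmatrix}g_{p}&-1\end{pmatrix}.
$$
Expanding the product, we see that $D_{r}$ is the sum of
\begin{equation}\label{top}
E_{0}\cdots E_{r-1}\;g_{0}\,g_{r-1}\prod_{p=0}^{r-2}(g_{p+1}-g_{p})
\end{equation}
and of finitely many terms, each of which is a proper subproduct of $E_{0}\cdots E_{r-1}$ times a polynomial in the $g_{p}$.

Let $\eta\to\infty$ along a ray on which none of $\eta z_{0},\ldots,\eta z_{r-1}$ is purely imaginary. Choose $\varepsilon_{p}=\pm1$ so that $\omega_{p}=\varepsilon_{p}\eta z_{p}$ has positive real part. Fix $p$ and write $\omega=\omega_{p}$. The function $\phi(t)=f_{p}(z_{p}t)/z_{p}$ satisfies
$$
\phi''=\omega^{2}\chi\phi\ \text{ in }(0,1),\qquad\chi(t)=\frac{1}{1-t^{\alpha}}\geq1,\qquad\phi(1)=0,\quad\phi'(1)=1.
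$$
Consider
$$
H(t)=-\re\big(\overline{\omega}\,\phi'(t)\overline{\phi(t)}\big)=\re\omega\int_{t}^{1}\big(|\phi'|^{2}+|\omega|^{2}\chi|\phi|^{2}\big).
$$
We have $-H'\geq2(\re\omega)H$. Also $|\phi''(t)|\leq C|\omega|^{2}\sup_{[t,1]}|\phi'|$, so that $|\phi'|\geq\frac12$ on an interval $[1-c|\omega|^{-2},1]$. It follows that
\begin{equation}\label{grow}
|\omega||\phi(0)||\phi'(0)|\geq H(0)\geq e^{\re\omega}H(\tfrac12)\geq c|\omega|^{-1}e^{\re\omega}.
\end{equation}
In particular $\phi(0)\neq0$.

Next we compare $\psi=\phi/\phi(0)$ with $\psi_{0}=\sinh(\omega(1-t))/\sinh\omega$. On the functions of $H^{1}(0,1)$ that vanish at $1$, set
$$
\mathcal{B}(v_{1},v_{2})=\int_{0}^{1}(v_{1}'v_{2}'+\omega^{2}\chi v_{1}v_{2}),\qquad\|v\|^{2}=\int_{0}^{1}(|v'|^{2}+|\omega|^{2}\chi|v|^{2}).
$$
Then $\re(\overline\omega\,\mathcal{B}(v,\overline v))=(\re\omega)\|v\|^{2}$. Since $\chi-1=t^{\alpha}\chi$,
$$
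\mathcal{B}(\psi,v)=-\psi'(0)v(0),\qquad\mathcal{B}(\psi_{0},v)=\omega\coth(\omega)\,v(0)+\omega^{2}\int_{0}^{1}t^{\alpha}\chi\psi_{0}v.
$$
The difference $\psi_{1}=\psi_{0}-\psi$ vanishes at $0$. Taking $v=\overline{\psi_{1}}$ and using the bound $|\psi_{0}|\leq C\min\{1,|\omega|(1-t)\}e^{-t\re\omega}$, we obtain
$$
\|\psi_{1}\|^{2}\leq C|\omega|^{2}\int_{0}^{1}t^{2\alpha}\chi|\psi_{0}|^{2}=O(|\omega|^{1-2\alpha}).
$$
As $\mathcal{B}(\psi,\psi_{1})=0$, this gives, with $c_{\alpha}=2^{-1-\alpha}\Gamma(1+\alpha)$,
$$
-\psi'(0)=\mathcal{B}(\psi_{0},\psi_{0})-\mathcal{B}(\psi_{1},\psi_{1})=\omega+c_{\alpha}\omega^{1-\alpha}+O(|\omega|^{1-2\alpha}).
$$
Consequently
$$
g_{p}=\frac{\psi'(0)}{z_{p}}=-\varepsilon_{p}\eta\left(1+c_{\alpha}\omega_{p}^{-\alpha}+O(|\eta|^{-2\alpha})\right).
$$

So $|g_{p}|\sim|\eta|$, and by \eqref{grow} every $|E_{p}|$ grows at least exponentially. If $\varepsilon_{p}\neq\varepsilon_{p+1}$, then $|g_{p+1}-g_{p}|\sim2|\eta|$. If $\varepsilon_{p}=\varepsilon_{p+1}$, then $\omega_{p}$ and $\omega_{p+1}$ have modulus $|\eta|$ and different fixed arguments in $(-\frac\pi2,\frac\pi2)$, so that $|g_{p+1}-g_{p}|\geq c|\eta|^{1-\alpha}$. Thus \eqref{top} dominates all the other terms, and $D_{r}(\eta)\neq0$ far out on the ray.
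\end{proof}

We can now describe the poles. Set
$$
k_{n}=\frac{\pi(n-\beta)}{L},\qquad\sigma(\alpha)=2\nu+\frac2\alpha-4=\frac{4}{\alpha(2-\alpha)}-4.
$$
The function $\sigma$ is positive and strictly decreasing on $(0,1)$.

\begin{prop}\label{Ppoles}
Let $q$ be a positive odd integer.
\begin{itemize}
\item[(i)] The poles of $m_{q}$ with $|\im k|\leq1$ and $\re k$ large form a sequence $k_{n,q}=k_{n}+o(1)$, with one term for every large integer $n$.
\item[(ii)] As $n\to\infty$,
$$
\im k_{n,q}=-C_{\alpha}\,\frac{\kappa^{\nu-\frac1\alpha}}{L}\,\big(S_{q}(\alpha)+o(1)\big)\,k_{n}^{-\sigma(\alpha)},
$$
where $C_{\alpha}>0$ depends only on $\alpha$.
\item[(iii)] If $q'\neq q$ is another positive odd integer, then $k_{n,q}\neq k_{n,q'}$ for all large $n$.
\end{itemize}
\end{prop}
\begin{proof}
Part (i) follows from Lemma \ref{Lasym} and Rouch\'e's theorem.

For (ii) we evaluate $G(k)=\mu k^{-2\nu}/m_{-q}(k)$ at $k_{n,q}$ in two ways. By Lemma \ref{Lasym},
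$$
G(k)=\frac{\sin(Lk+\pi\beta)}{\sin(Lk+\pi\beta-\pi\nu)}+o(1)
$$
on a disc of small fixed radius centered at $k_{n}$. By Cauchy's estimate, $G'=-L/\sin(\pi\nu)+o(1)$ on the segment from $\overline{k_{n,q}}$ to $k_{n,q}$. Since $b_{-q}(\overline k)=\overline{b_{q}(k)}$, the function $G$ vanishes at $\overline{k_{n,q}}$. Hence
$$
G(k_{n,q})=2i\,\im k_{n,q}\left(-\frac{L}{\sin\pi\nu}+o(1)\right).
$$
Now apply Lemma \ref{Lconn} with $s=e^{i\pi q}k_{n,q}^{2}$ and $r=q$. Here $b(s)=0$ and $\zeta=\kappa^{-1/\alpha}e^{-i\pi q/\alpha}k_{n,q}^{-2/\alpha}$, so
$$
\frac{1}{m_{-q}(k_{n,q})}=-\frac{D_{q}(\eta)}{\zeta\,(1+O(\eta^{2}))}=\frac{2\pi i}{\alpha}\,\kappa^{-\frac1\alpha}\big(S_{q}(\alpha)+o(1)\big)\,k_{n}^{4-\frac2\alpha}.
$$
Comparing the two expressions gives (ii), with $C_{\alpha}=\pi\alpha^{-1}\mu\kappa^{-\nu}\sin\pi\nu$.

For (iii), let $q-q'=2r>0$ and suppose that $k_{n,q}=k_{n,q'}$. With $s=e^{i\pi q}k_{n,q}^{2}$ we have $b(s)=b(s')=0$ and $a(s)\neq0$ in \eqref{conn}, so $D_{r}(\eta)=0$. But $\eta\neq0$, and $\eta\to0$ as $n\to\infty$. By Lemma \ref{Lnonzero} this can happen only for finitely many $n$.
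\end{proof}

\begin{rem}
Since $S_{1}=1$, we have $\im k_{n,1}<0$ for large $n$, so the points $e^{i\pi}k_{n,1}^{2}$ belong to $\Omega$. They are non-real eigenvalues of the branch clamped at both ends, and their real parts tend to $-\infty$. The poles with $q\geq3$ are seen only after continuation.
\end{rem}

\section{Separation of the branches}\label{S5}
In this section we prove Theorem \ref{T3}. We select one branch and show that, on infinitely many sheets, a fixed proportion of its poles can only be cancelled by branches with the same $\alpha$ and $\kappa$. Each such cancellation produces a zero of a single-valued function, and we then count these zeros.

Let $(\ell_{j},d_{j})$, $j=1,\ldots,J$, be pairwise distinct branches, and suppose that
\begin{equation}\label{rel}
\sum_{j=1}^{J}c_{j}m_{j}=0,\qquad c_{j}\neq0\quad\forall\,j.
\end{equation}
From now on the first subscript of $a$, $b$ and $m$ refers to the branch. We use one $\delta$ and one $R$ for all the branches. By analytic continuation, \eqref{rel} holds on $\{s\in\Lambda:|s|>R\}$. Number the branches so that $L_{1}=\max_{j}L_{j}$, and let $\nu$, $\beta$, $k_{n}$ and $k_{n,q}$ refer to the first one. Each index $j\geq2$ belongs to exactly one of the sets
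\begin{align*}
\mathcal{J}_{1}&=\{j\geq2:\ \alpha_{j}=\alpha_{1},\ \kappa_{j}=\kappa_{1}\},\\
\mathcal{J}_{2}&=\{j:\ \alpha_{j}=\alpha_{1},\ \kappa_{j}\neq\kappa_{1},\ L_{j}<L_{1}\},\\
\mathcal{J}_{3}&=\{j:\ \alpha_{j}=\alpha_{1},\ \kappa_{j}\neq\kappa_{1},\ L_{j}=L_{1}\}\cup\{j:\ \alpha_{j}\neq\alpha_{1}\}.
\end{align*}
Let $\mathcal{Q}$ be the set of odd primes $q$ with $S_{q}(\alpha_{j})\neq0$ for all $j$. If $q$ is prime and $S_{q}(\alpha)=0$, then $\alpha$ is rational and $q$ is its numerator in lowest terms. So $\mathcal{Q}$ is infinite.

\medskip
\emph{Step 1: the set $\mathcal{J}_{3}$.} Let $j\in\mathcal{J}_{3}$ and $q\in\mathcal{Q}$, and suppose that $k_{n,q}$ is a pole of $m_{j,q}$ for infinitely many $n$. Along these $n$, Proposition \ref{Ppoles} (i) and (ii), applied to the branches $1$ and $j$, give two equivalents of $\im k_{n,q}$. Each is a non-zero constant times a power of $\re k_{n,q}$. Equality of the powers gives $\sigma(\alpha_{j})=\sigma(\alpha_{1})$, so $\alpha_{j}=\alpha_{1}$. Equality of the constants then gives
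$$
\kappa_{j}^{\nu-1/\alpha_{1}}L_{j}^{-1}=\kappa_{1}^{\nu-1/\alpha_{1}}L_{1}^{-1}.
$$
Since $\nu<1<1/\alpha_{1}$, this is incompatible with $j\in\mathcal{J}_{3}$. Hence $m_{j,q}$ is regular at $k_{n,q}$ for all large $n$.

\medskip
\emph{Step 2: the set $\mathcal{J}_{2}$.} For $j\in\mathcal{J}_{2}$ let $\tau_{j}=L_{j}/L_{1}\in(0,1)$. Then
$$
\frac{L_{j}k_{n}}{\pi}+\beta=n\tau_{j}+(1-\tau_{j})\beta,\qquad0<(1-\tau_{j})\beta<\frac14.
$$
Choose an integer $M\geq1$ such that $2/M\leq(1-\tau_{j})\beta$ for all $j\in\mathcal{J}_{2}$, and let
$$
\mathcal{N}=\left\{n\geq1:\ \operatorname{dist}(n\tau_{j},\Z)\leq1/M\quad\forall\,j\in\mathcal{J}_{2}\right\}.
$$
This set has lower density at least $\vartheta=M^{-|\mathcal{J}_{2}|}$. Indeed, among the points $(n\tau_{j})_{j\in\mathcal{J}_{2}}$, $1\leq n\leq X$, taken modulo $1$, at least $\vartheta X$ lie in one cube of side $1/M$. Subtracting the smallest of the corresponding indices from the others gives elements of $\mathcal{N}$.

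For $n\in\mathcal{N}$ and $j\in\mathcal{J}_{2}$ we have $|\sin(L_{j}k_{n}+\pi\beta)|\geq\sin(\pi/M)>0$. By Lemma \ref{Lasym}, for each $q\in\mathcal{Q}$ the function $m_{j,q}$ is regular at $k_{n,q}$ for all large $n\in\mathcal{N}$. Note that $\mathcal{N}$ does not depend on $q$.

\medskip
\emph{Step 3: the set $\mathcal{J}_{1}$.} Let $q\in\mathcal{Q}$ and let $n\in\mathcal{N}$ be large. By \eqref{rel} and the first two steps, the pole $k_{n,q}$ of $m_{1,q}$ is also a pole of $m_{j,q}$ for some $j\in\mathcal{J}_{1}$. In particular $\mathcal{J}_{1}$ is not empty. Set
$$
\Delta(s)=\prod_{j\in\mathcal{J}_{1}}\big(a_{1}(s)b_{j}(s)-b_{1}(s)a_{j}(s)\big).
$$
By \eqref{single}, $\Delta$ is a single-valued holomorphic function in $\{s\in\C:|s|>R\}$. We have just seen that, for each $q\in\mathcal{Q}$,
\begin{equation}\label{zeros}
\Delta(-k_{n,q}^{2})=0\qquad\text{for all large }n\in\mathcal{N}.
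\end{equation}
By Proposition \ref{Pone}, $m_{j}\neq m_{1}$ for $j\geq2$, so $\Delta$ is not identically zero. Lemma \ref{Lasym} with $q=1$ gives $\log|\Delta(s)|\leq C|s|^{1/2}$ for large $|s|$. Let $\mathfrak{n}(X)$ be the number of zeros of $\Delta$ in $2R<|s|\leq X$. Jensen's formula for an annulus gives, for large $X$,
$$
\mathfrak{n}(X)\log2\leq\int_{2R}^{2X}\frac{\mathfrak{n}(t)}{t}\,\ud t=\frac{1}{2\pi}\int_{0}^{2\pi}\log|\Delta(2Xe^{i\varphi})|\,\ud\varphi+O(\log X)\leq C\sqrt X .
$$

On the other hand, take any finite subset $\mathcal{Q}'$ of $\mathcal{Q}$. By Proposition \ref{Ppoles} (i) and (iii), the points $-k_{n,q}^{2}$ with $q\in\mathcal{Q}'$ and $n$ large are pairwise distinct. So \eqref{zeros} implies
$$
\liminf_{X\to\infty}\frac{\mathfrak{n}(X)}{\sqrt X}\geq\frac{\vartheta L_{1}}{\pi}\,|\mathcal{Q}'|.
$$
As $\mathcal{Q}$ is infinite, the two bounds contradict each other. Theorem \ref{T3} is proved.\qed

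\section{Identification of the network}\label{S6}
To an admissible network we attach the function
$$
Z(s)=s\sum_{j=1}^{N}m_{j}(s),\qquad s\in\Omega.
$$
If $Z=\tilde Z$, then by Theorem \ref{T3} every branch occurs the same number of times in the two networks. It therefore remains to recover $\ell_{0}$ and $Z$ from the data.

Let $\alpha=\min_{j}\alpha_{j}$ and $\gamma=\frac{1-\alpha}{2-\alpha}$, and let $\mu_{*}$ be the sum of the $\mu_{j}$ for which $\alpha_{j}=\alpha$. By Corollary \ref{Csector}, for large $s$ in any sector $|\arg s|\leq\pi-\varepsilon$ the function $Z$ is holomorphic and
\begin{equation}\label{Zas}
Z(s)=\mu_{*}s^{\gamma}(1+o(1)).
\end{equation}
Hence, for $\theta\in(\frac12,1)$ and $\xi_{0}$ large,
\begin{equation}\label{Phi}
\Phi_{\theta}(\xi)=\xi^{-1/\theta}\,(Z-\tilde Z)(\xi^{1/\theta})
\end{equation}
is holomorphic and bounded in the half-plane $\re\xi>\xi_{0}$.

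\begin{lem}\label{Leig}
Every bounded part of $\Pi$ contains finitely many eigenvalues of $\mathcal{A}$. A large $s\in\Pi$ is an eigenvalue if and only if
\begin{equation}\label{char}
e^{2s\ell_{0}}=\frac{Z(s)-1}{Z(s)+1}.
\end{equation}
These eigenvalues form a sequence, with one term for every large integer $n$,
\begin{equation}\label{sn}
s_{n}=\frac{i\pi n}{\ell_{0}}-\frac{1+o(1)}{\mu_{*}\ell_{0}}\left(\frac{i\pi n}{\ell_{0}}\right)^{-\gamma}.
\end{equation}
\end{lem}
\begin{proof}
Let $s\in\Omega$ be such that $T_{j}'(0,s)\neq0$ for all $j$. This excludes only a discrete subset of $\Omega$, and no large $s$ with $|\arg s|\leq\frac{3\pi}{4}$. An eigenvector has the form $(u,su)$ where, up to a constant factor,
$$
u_{0}=\sinh(s(\ell_{0}-x)),\qquad u_{j}=\sinh(s\ell_{0})\,\frac{T_{j}'(x,s)}{T_{j}'(0,s)}.
$$
The stress of the $j$-th branch at the transmission point is
\begin{equation}\label{stress}
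[(1+sd_{j})u_{j}'](0)=-s^{2}m_{j}(s)\,u_{0}(0).
$$
So the balance of forces is equivalent to $\cosh(s\ell_{0})+Z(s)\sinh(s\ell_{0})=0$. After multiplication by $\prod_{j}T_{j}'(0,s)$, the left-hand side is holomorphic in $\Omega$ and does not vanish for $s>0$. This proves the first two claims. By \eqref{Zas} the right-hand side of \eqref{char} is $1-(2+o(1))\mu_{*}^{-1}s^{-\gamma}$, and \eqref{sn} follows from Rouch\'e's theorem.
\end{proof}

The real parts in \eqref{sn} are of exact order $n^{-\gamma}$, in agreement with the order of decay $1/\gamma$ found in \cite{H}. The branches with $\alpha_{j}>\alpha$ affect only the remainder.

\begin{proof}[Proof of Theorem \ref{T1}]
Under (a), formula \eqref{sn} gives $\ell_{0}=\tilde\ell_{0}$, and (b) holds with $\theta=1$. So assume (b). Since $|s|>1$ in $\Pi$, we may decrease $\theta$ and suppose that $\frac12<\theta<1$. By \eqref{char}, $Z(s)=\tilde Z(s)$ at all but finitely many common eigenvalues $s\in\Pi$. The corresponding points $\xi=s^{\theta}$ are zeros of $\Phi_{\theta}$. They tend to infinity, their arguments tend to $\frac{\pi\theta}{2}<\frac\pi2$, and $\sum|\xi|^{-1}=\infty$. They therefore violate the Blaschke condition
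$$
\sum\frac{\re\xi-\xi_{0}}{1+|\xi|^{2}}<\infty,
$$
which holds for the zeros of every non-trivial bounded holomorphic function in $\re\xi>\xi_{0}$. Thus $Z=\tilde Z$, and the networks coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The initial state belongs to $\mathcal{D}(\mathcal{A})$, so $t\mapsto u_{0}'(\ell_{0},t)$ is continuous and bounded, and the same holds for $\tilde u$. For large $s>0$, let $U$ and $\tilde U$ be the Laplace transforms in time of $u_{0}$ and $\tilde u_{0}$. By hypothesis,
\begin{equation}\label{lap}
U'(\ell_{0})-\tilde U'(\ell_{0})=O(e^{-st_{0}}).
\end{equation}
The branches are initially at rest, so \eqref{stress} applies to the transformed solution. Hence
$$
s^{2}U-U''=g,\qquad U(\ell_{0})=0,\qquad U'(0)=sZ(s)U(0).
$$
Multiplying by $\sinh(s(\ell_{0}-x))$ and integrating by parts, we find
$$
U(0)=\frac{\mathcal{G}(s)}{s\,(Z(s)+\coth s\ell_{0})},\qquad\mathcal{G}(s)=\int_{0}^{\ell_{0}}g(x)\,\frac{\sinh(s(\ell_{0}-x))}{\sinh s\ell_{0}}\,\ud x\geq ce^{-s\ell_{0}},
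$$
where the lower bound uses $g\geq0$ and $g\not\equiv0$. The difference $U-\tilde U$ is a multiple of $\sinh(s(\ell_{0}-x))$. Therefore
$$
U'(\ell_{0})-\tilde U'(\ell_{0})=\frac{\mathcal{G}(s)}{\sinh s\ell_{0}}\cdot\frac{Z(s)-\tilde Z(s)}{(Z(s)+\coth s\ell_{0})(\tilde Z(s)+\coth s\ell_{0})}.
$$
With \eqref{Zas} and \eqref{lap} this gives $Z(s)-\tilde Z(s)=O(s^{2}e^{-s(t_{0}-2\ell_{0})})$ as $s\to+\infty$. So the function $\Phi_{3/4}$ of \eqref{Phi} is bounded in a half-plane and decays faster than every exponential along the real axis. By the Phragm\'en-Lindel\"of principle it vanishes identically. Thus $Z=\tilde Z$, and the networks coincide.
\end{proof}

\end{document}
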